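# Limits of global Tikhonov–Phillips minimization in SPECT: slow convergence and a sinogram with a dense set of activities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramlau's steepest descent algorithm finds the global minimizer of the Tikhonov–Phillips functional for linear–bilinear operators under a small source condition. We study its limits in its main application, single photon emission computed tomography (SPECT), with $L^2$ penalties and attenuation that is unknown on a ring around the activity. If the a priori guess is correct on the ring and lies outside one hyperplane, the rate $O(\sqrt\delta)$ fails, and we give explicit lower bounds. We then show that the sinogram of a uniform disc is produced *exactly* by a dense set of positive smooth activities on the disc, each with a suitable smooth, real valued attenuation supported in the ring. This holds for the attenuated Radon transform and for its bilinear approximation. Finally, a SPECT example shows that Ramlau's radius of convexity has the optimal order.

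## 1 Introduction

Suppose that an ill posed equation $F(x)=y$ between Hilbert spaces has to be solved from data with $\|y-y^\delta\|\le\delta$. Tikhonov–Phillips regularization returns a global minimizer $x_\alpha^\delta$ of

$$\Phi_\alpha(x)=\|F(x)-y^\delta\|^2+\alpha\|x-\bar x\|^2 . \tag{1}$$

Let $\gamma$ be a Lipschitz constant of $F'$. If a solution $x_*$ closest to $\bar x$ satisfies

$$x_*-\bar x=F'(x_*)^*\omega,\qquad \gamma\|\omega\|<1, \tag{2}$$

then the choice $\alpha\sim\delta$ gives the error $O(\sqrt\delta)$ [4].

Ramlau [11] considered operators $F(f,\mu)=Af+B(f,\mu)$ with $A$ linear and $B$ bilinear. For small $\omega$ and $\alpha=\delta/\|\omega\|$, he showed that $\Phi_\alpha$ is convex along rays from $x_\alpha^\delta$ up to a distance of order $\sqrt\alpha$. He deduced that steepest descent with decreasing parameters (ITP/SD) reaches $x^\delta_\alpha$. Later versions treat more general operators and penalties, again under source conditions [8, 12, 16].

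The application in [11] is SPECT, where an activity $f$ and an attenuation $\mu$ are both unknown. There the computed minimizer for $\bar x=0$ was far from the true pair. Ramlau suggested that the true pair might not be the solution of least norm, and proposed a closer guess $\bar x$ as a remedy. We determine three limits of the method for this operator.

1. **The rate.** Let the activity be supported in a disc, and let the guess for $\mu$ be correct on a surrounding ring. Unless $\bar x$ lies in one hyperplane, the rate $O(\sqrt\delta)$ fails, however close $\bar x$ is (Theorem 2.2). For $\bar x=0$ and nonzero activity, (2) is impossible in this setting (Corollary 2.3).
2. **The solution set.** For an explicit class of data, including those of a uniform disc without attenuation, the activities of exact solutions are dense among all positive smooth functions on the disc (Theorem 3.5). This is our main example. Its attenuations vanish on the disc and are not uniformly bounded.
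3. **The radius.** For polynomial activities on an attenuation-free disc, there are guesses and data satisfying Ramlau's hypotheses for which the radius of convexity is $O(\sqrt\alpha)$. With $\bar x=0$, these activities are not recovered at all (Theorem 4.2).

The closest precedent for the first result is the failure of source conditions for autoconvolution found by Bürger and Hofmann [1]. That a constant factor in the activity can be traded against attenuation is familiar in emission tomography [3]. We estimate the cost of this trade.

Exact non-uniqueness in SPECT is known for rotationally symmetric pairs [5, 14, 15]. Uniqueness is known locally for generic pairs under a non-trapping condition [15], and for classes of piecewise constant attenuations [6, 7]. We know of no earlier sinogram whose solutions contain a dense set of activities. Our construction uses fast oscillations with prescribed mean, an idea that goes back to Nash [9]. Here they remove complex zeros of a sinogram while preserving the range conditions of the Radon transform.

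## 2 Lower bounds for Tikhonov–Phillips regularization in SPECT

### 2.1 The operator and exterior attenuation

We identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb D$ be the closed unit disc and $\mathcal S=\{a<|x|<b\}$ a ring, where $1<a<b$ are arbitrary. Let $\Omega$ be a bounded domain containing $\{|x|\le b\}$. All functions are extended by zero. With $x_t=e^{i\theta}(t+is)$, the attenuated Radon transform is

$$R(f,\mu)(s,\theta)=\int f(x_t)\,e^{-\int_t^\infty\mu(x_\tau)d\tau}\,dt .$$

For a reference attenuation $\mu_0\in L^\infty(\Omega)$, its bilinear approximation [11, 13] is

$$F(f,\mu)=Af+B(f,\mu)=\int f(x_t)\,e^{-\int_t^\infty\mu_0(x_\tau)d\tau}\Big(1-\int_t^\infty\mu(x_\tau)\,d\tau\Big)dt .$$

We use $X=L^2(\Omega)\times L^2(\Omega)$ and $Y=L^2(\mathbb R\times S^1)$. The rescaling of $F$ used in [11] changes only constants below.

This operator fits the framework of [11]. The Radon transform $P=R(\cdot,0)$ is bounded from $L^{3/2}$ to $L^3$ [10]. Since $P|f|\le C(P|f|^{4/3})^{3/4}$, it is bounded from $L^2(\Omega)$ to $L^4$. As $|B(f,\mu)|\le C\,P|f|\,P|\mu|$, the operator $B$ is bounded. For bounded $\omega$, the form $\langle B(f,\mu),\omega\rangle$ has a kernel bounded by $C/|x-x'|$ and is therefore compact. Hence $F$ is weakly sequentially continuous and (1) has minimizers. We denote any of them by $x_\alpha^\delta=(f_\alpha^\delta,\mu_\alpha^\delta)$.

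For $\nu$ vanishing on $\mathbb D$ and $|s|\le1$, set

$$D\nu(s,\theta)=\int_0^\infty\nu(x_t)\,dt .$$

If $f$ is supported in $\mathbb D$, then

$$R(f,\mu+\nu)=e^{-D\nu}R(f,\mu),\qquad B(f,\nu)=-D\nu\cdot Af . \tag{3}$$

The exponent in our lower bounds depends only on the ring:

$$\tau=\sqrt{\frac{a^2-1}{b^2-1}},\qquad \rho_0=\frac{1+\tau}{1-\tau},\qquad \rho_1=\frac{a+b\tau}{a-b\tau},\qquad \kappa=\frac{\log\rho_0}{\log\rho_1}\in(0,1).$$

For example, $\kappa\approx0.42$ for $(a,b)=(4,5)$ and $\kappa\approx0.27$ for $(a,b)=(3,6)$. Moreover, $\kappa\to0$ for $b=2a\to\infty$.

**Proposition 2.1** *Let $\kappa<\kappa'<1$. For every $\sigma\in(0,1]$ there is a radial $\nu\in L^2(\mathcal S)$ with*

$$1+\|\nu\|^2+\sigma^{-1}\|1-D\nu\|_\infty^2\le C\sigma^{-\kappa'},$$

*where $C$ does not depend on $\sigma$.*

Proof:
For radial $\nu$, substitute $u=(|x|^2-1)^{-1}$, which ranges over an interval $I\subset(0,\infty)$. Then

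$$D\nu(s)=\int_I n(u)\,\big(1+(1-s^2)u\big)^{-1/2}du,\qquad n=\tfrac12u^{-3/2}\nu .$$

The kernel equals $1$ at $u=0$. It is holomorphic off $(-\infty,-1]$, with local bounds uniform in $s$. The Bernstein ellipses of $I$ through $0$ and $-1$ have the parameters $\rho_0$ and $\rho_1$.

Choose $\rho_0<\rho_0'<\rho_1'<\rho_1$ with $\log\rho_0'/\log\rho_1'\le\kappa'$. Let $L_j$ be the orthonormal Legendre polynomials of $I$. By Bernstein's classical estimates, $|L_j(0)|\le C(\rho_0')^j$, and the Legendre coefficients of the kernel are $O((\rho_1')^{-j})$.

For $n=\sum_{j\le J}L_j(0)L_j$, the number $D\nu(s)$ is the $J$-th partial sum of the kernel's Legendre series at $0$. Thus

$$\|\nu\|\le C(\rho_0')^J,\qquad \|1-D\nu\|_\infty\le C(\rho_0'/\rho_1')^J .$$

Take the least $J\ge0$ with $(\rho_1')^{2J}\ge1/\sigma$. □

### 2.2 Error estimates from below

**Theorem 2.2** *Let $\mu_0\in L^\infty(\Omega)$, $x_*=(f_*,\mu_*)\in X$, $y=F(x_*)$ and $\bar x=(\bar f,\bar\mu)\in X$. Assume that $f_*$ is supported in $\mathbb D$, that $\bar\mu=\mu_*$ on $\mathcal S$, and that*

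$$\Delta:=\langle f_*-\bar f,f_*\rangle-\langle\mu_*-\bar\mu,\mu_*\rangle\neq0 .$$

1. *If $\lambda>\kappa$ and $\alpha\sim\delta$, then $\|x_\alpha^\delta-x_*\|\ge\delta^\lambda$ for all small $\delta$ and all data with $\|y-y^\delta\|\le\delta$.*
2. *If $\lambda>2\kappa/(1+\kappa)$, then for every small $\delta$ there are data with $\|y-y^\delta\|\le\delta$ such that $\|x_\alpha^\delta-x_*\|\ge\delta^\lambda$ for all $\alpha>0$.*
3. *If $\lambda>(1+\kappa)/4$, the minimizers $x_\alpha$ for exact data do not satisfy $\|x_\alpha-x_*\|=O(\alpha^\lambda)$ as $\alpha\to0$.*

Since $(1+\kappa)/4<1/2$, the third assertion excludes the rate $O(\sqrt\delta)$ with $\alpha\sim\delta$ for every ring. For $\kappa<1/3$, the second excludes it for every parameter choice rule.

Proof:
Let $\kappa<\kappa'<1$ and take $\nu$ from Proposition 2.1. For $|t|\le1/2$ set

$$x(t)=\Big((1+t)f_*,\ \frac{\mu_*+t\nu}{1+t}\Big).$$

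By (3), $F(x(t))=y+t(1-D\nu)Af_*$. Put $d=\|x_*-\bar x\|>0$. Since $\nu\perp\mu_*-\bar\mu$,

$$\|x(t)-\bar x\|^2\le d^2+2t\Delta+Ct^2(1+\|\nu\|^2).$$

Choosing $t=-c_0\operatorname{sgn}(\Delta)\sigma^{\kappa'}$ with a small constant $c_0$, we obtain

$$\frac2\sigma\|F(x(t))-y\|^2+\|x(t)-\bar x\|^2\le d^2-c\sigma^{\kappa'},\qquad \|F(x(t))-y\|\le C\sigma^{(1+\kappa')/2}. \tag{4}$$

We will also use the elementary inequality

$$d^2-\|x-\bar x\|^2\le-2\langle x_*-\bar x,x-x_*\rangle\le2d\|x-x_*\| . \tag{5}$$

With $\sigma=\alpha$, (4) gives

$$\alpha^{-1}\Phi_\alpha(x_\alpha^\delta)\le d^2-c\alpha^{\kappa'}+2\delta^2/\alpha . \tag{6}$$

The first assertion follows from (5) and (6) by taking $\kappa'<\lambda$.

For the second, define $\sigma$ by $C\sigma^{(1+\kappa')/2}=\delta$ and take $y^\delta=F(x(t))$. Then $\|x_\alpha^\delta-\bar x\|\le\|x(t)-\bar x\|$ for all $\alpha$. By (4) and (5), the error is at least $c\delta^{2\kappa'/(1+\kappa')}$. Now take $\kappa'$ close to $\kappa$.

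For the third, suppose that the rate holds. We may assume $\lambda<1/2$ and $\kappa'<4\lambda-1$. Fix $q\in(0,1)$ with $3q^{1-2\lambda}<1$, and put

$$\alpha_j=q^j,\qquad e_j=x_{\alpha_j}-x_*,\qquad \omega_j=\frac{y-F(x_{\alpha_j})}{\alpha_j},\qquad w_j=\|\omega_j\| .$$

The Euler equation at $\alpha_{j-1}$ and Taylor's formula give

$$x_*-\bar x=F'(x_{\alpha_{j-1}})^*\omega_{j-1}-e_{j-1},\qquad F'(x_{\alpha_{j-1}})e_j=-\alpha_j\omega_j+O(\alpha_j^{2\lambda}).$$

Inserting these in (5) and using (6) with $\delta=0$, we find

$$c\alpha_j^{\kappa'}+\alpha_jw_j^2\le2\alpha_jw_jw_{j-1}+C\alpha_j^{2\lambda}(1+w_{j-1}). \tag{7}$$

Consequently

$$w_j\le2w_{j-1}+\big(C\alpha_j^{2\lambda-1}(1+w_{j-1})\big)^{1/2}\le3w_{j-1}+C'\alpha_j^{2\lambda-1}.$$

By the choice of $q$, the sequence $w_j\alpha_j^{1-2\lambda}$ is bounded. Then (7) gives $\alpha_j^{\kappa'}=O(\alpha_j^{4\lambda-1})$, a contradiction. □

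For $\bar x=0$, the hypotheses of [11] fail even when $\Delta=0$.

**Corollary 2.3** *Let $\bar x=0$, let $f_*\ne0$ be supported in $\mathbb D$, and let $\mu_*=0$ on $\mathcal S$. Then (2) does not hold.*

Proof:
Suppose $x_*=F'(x_*)^*\omega$. Testing with $(f_*,\nu-\mu_*)$, where $\nu\in L^2(\mathcal S)$, gives

$$\|f_*\|^2-\|\mu_*\|^2=\langle\omega,(1-D\nu)Af_*\rangle .$$

By Proposition 2.1 the right side can be made arbitrarily small, so $\|f_*\|=\|\mu_*\|$. Testing with $(0,\mu_*)$ gives

$$\|\mu_*\|^2=\langle\omega,B(f_*,\mu_*)\rangle\le\gamma\|\omega\|\|f_*\|\|\mu_*\|.$$

Hence $\gamma\|\omega\|\ge1$. □

The corollary applies whenever the reconstruction domain contains a ring of air around the patient on which $\mu_0$ vanishes as well.

## 3 A sinogram with a dense set of activities

By (3), exterior attenuation multiplies the data by a function of the line. We will see that these factors are flexible enough to match data approximately. An exact match must also satisfy the infinitely many range conditions of the Radon transform.

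Our correction of the conditions at angular frequency $l$ uses an attenuation of size $e^{H|l|}$ (Section 3.2). To sum the corrections, we need the logarithm of the sinogram to be holomorphic in the strip $|\operatorname{Im}\theta|\le H$. Section 3.3 achieves this by an arbitrarily small change of the activity.

### 3.1 Chord means

For $f$ on $\mathbb D$, let $Mf=Pf/(2\sqrt{1-s^2})$ be its mean over chords. With the Chebyshev polynomials $T_k$, put

$$e_{kl}=T_k(s)e^{il\theta},\qquad k\ge0,\quad l\in\mathbb Z,\quad k+l\text{ even}.$$

Let $W_{N,h}$ be the Banach algebra of real functions $g=\sum g_{kl}e_{kl}$ with finite norm

$$\|g\|_{N,h}=\sum|g_{kl}|(1+k)^Ne^{h|l|}.$$

We use the same norm for complex functions, and call finite sums *polynomials*. With $s=\cos\beta$, the elements of $W_{N,h}$ become functions on the two-dimensional torus that are even in $\beta$ and invariant under $(\beta,\theta)\mapsto(\beta+\pi,\theta+\pi)$.

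The operator $M$ maps polynomials on $\mathbb D$ to polynomials in this sense. Let $\Pi$ be the projection that keeps the terms with $k\le|l|$. It has norm one.

**Proposition 3.1** *If $v\in W_{1,0}$ and $\Pi v=0$, then $v$ is the chord mean of a continuous function $M^{-1}v$ on $\mathbb D$, and*

$$\|M^{-1}v\|_{C^r(\mathbb D)}\le C_r\|v\|_{2r+1,0}\qquad(r\ge0).$$

*If $v$ is a polynomial, so is $M^{-1}v$.*

Proof:
For $k\ge|l|$, the Zernike polynomial $Z_{kl}$ has degree $k$ and is bounded by $1$ on $\mathbb D$. After multiplication by a constant of modulus one, it satisfies $MZ_{kl}=U_k(s)e^{il\theta}/(k+1)$, where $U_k$ is the Chebyshev polynomial of the second kind [2]. For $k\ge|l|+2$ it follows that

$$e_{kl}=Mf_{kl},\qquad f_{kl}=\tfrac12\big((k+1)Z_{kl}-(k-1)Z_{k-2,l}\big).$$

Markov's inequality gives $\|f_{kl}\|_{C^r}\le C_rk^{2r+1}$. Set $M^{-1}v=\operatorname{Re}\sum v_{kl}f_{kl}$. □

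### 3.2 Approximation by exterior attenuation

**Proposition 3.2** *There are $H>0$ and a compact set $\mathcal S_0\subset\mathcal S$, depending only on $a,b$, with the following property. For all $N$, $\varepsilon>0$ and $e_{kl}$, there is a smooth complex function $\nu$ supported in $\mathcal S_0$, of angular frequency $l$, such that*

$$\|D\nu-e_{kl}\|_{N,H}\le\varepsilon e^{H|l|},\qquad \|\nu\|_{C^r}\le C(r,N,\varepsilon)\,e^{H(k+|l|)/2}\quad(r\ge0).$$

Proof:
In this proof, $C$ depends only on $a,b$. Fix a compact interval $I\subset(1/b,1/a)$ and numbers $\lambda,\sigma$ with $1/a<\lambda<1/\sigma<1$. For $n\in C_c^\infty(I)$ and $\nu(\varrho e^{i\varphi})=\varrho^{-2}n(1/\varrho)e^{il\varphi}$, a substitution gives

$$D\nu=p(s)e^{il\theta},\qquad p(s)=\int n(x)\Gamma(sx)\,dx,\qquad \Gamma(z)=\frac{(\sqrt{1-z^2}+iz)^l}{\sqrt{1-z^2}}=\sum_jc_jz^j .$$

*The coefficients.* The equation $(1-z^2)\Gamma''-3z\Gamma'+(l^2-1)\Gamma=0$ gives

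$$c_0=1,\qquad c_1=il,\qquad c_{j+2}=\frac{(j+1)^2-l^2}{(j+1)(j+2)}\,c_j .$$

Thus $c_j=0$ if $j+l$ is odd and $j>|l|$.

If $j+l$ is even, then $|c_{j+2}/c_j|\ge|j+1-|l||/(j+2)$, and the numbers $j+1-|l|$ are distinct odd integers. The product of the first $m$ numerators is at least $m!/2^m$. The product of the first $m$ denominators is at most $3^mm!$. Hence $|c_j|\ge3^{-j}$ for even $j+l$.

Write $T_k(s)=\sum t_js^j$. For bounded holomorphic $u=\sum u_jx^j$ on $|x|<\lambda$, define

$$\Lambda u=\sum_{j\le k,\ j+l\text{ even}}t_ju_j/c_j .$$

Then $\Lambda\Gamma(s\,\cdot)=T_k(s)$. By Cauchy's estimates, $|\Lambda u|\le C^{k+1}\max_{|x|\le\lambda/2}|u|$. We now approximate $\Lambda$ by an integral over $I$.

*Prescribing moments.* On any fixed interval and for each $J\ge1$ there are smooth compactly supported functions $\phi_0,\dots,\phi_J$ with

$$\int\phi_m(t)\,t^j\,dt=\delta_{mj}\quad(j\le J),\qquad \|\phi_m\|_{C^r}\le C_rC_0^J, \tag{8}$$

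where $C_0$ depends only on the interval. To see this, multiply a fixed nonnegative bump by polynomials of degree at most $J$. The inverse Gram matrix of the monomials grows at most exponentially in $J$, because the coefficients of such a polynomial are bounded by an exponential factor times its $L^2$ norm on a fixed interval.

*Approximating $\Lambda$.* Let $w$ be a real Möbius map from $|x|<\lambda$ onto the unit disc that vanishes at the midpoint of $I$. There is $q<1$ with $|w|\le q$ on $|x|\le\lambda/2$. Expand $u=\sum a_mw^m$, so that $|a_m|\le\|u\|_\infty$.

Use (8) on $[-1,1]$ with $2J$ in place of $J$. Fix $\xi\in(0,1/2)$ with $w^{-1}([-\xi,\xi])\subset I$ and $C_0^2\xi\le q$. For $m\le J$, the numbers

$$\tilde a_m=\xi^{-m}\int\phi_m(t)\,u(w^{-1}(\xi t))\,dt$$

satisfy $|\tilde a_m-a_m|\le C\xi^{-J}C_0^{2J}\xi^{2J}\|u\|_\infty\le Cq^J\|u\|_\infty$. After a change of variables, $\sum_{m\le J}\tilde a_m\Lambda(w^m)$ has the form $\int n_1u\,dx$ with $n_1\in C_c^\infty(I)$. Since $|\Lambda(w^m)|\le C^{k+1}q^m$,

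$$\Big|\int n_1u\,dx-\Lambda u\Big|\le C^{k+1}q^J\|u\|_\infty,\qquad \|n_1\|_{C^r}\le C_rC^{k+J}. \tag{9}$$

*The parity.* For odd $j+l$ we have $\Lambda x^j=0$, so the corresponding moment of $n_1$ is bounded by $C^{k+1}q^J$. Using (8) on $I$, we cancel these moments for $j<|l|$ by a correction of $C^r$ norm at most $C_rC^{k+|l|}q^J$. Call the corrected function $n$.

Now $p$ has exactly the parity of $l$. By (9),

$$|p(s)-T_k(s)|\le C^{k+|l|+1}q^J\qquad\text{for complex }|s|\le\sigma .$$

As $\sigma>1$, this bounds $\|D\nu-e_{kl}\|_{N,0}$ up to a factor depending on $N$. We may therefore take $J\le C(k+|l|)+C(N,\varepsilon)$. The bound on $\|\nu\|_{C^r}$ follows with $H$ depending only on $a,b$. □

In particular, the functions $D\nu\in W_{N,H}$ with real $\nu\in C_c^\infty(\mathcal S)$ are dense in $W_{N,H}$.

### 3.3 Removing complex zeros

We call a polynomial $g$ *$h$-regular* if it is positive for real $\theta$ and has no zeros for $s\in[-1,1]$, $|\operatorname{Im}\theta|\le h$. In that case $\log g(\cos\beta,\theta)$ is holomorphic and periodic on a slightly larger complex tube. Its Fourier coefficients are therefore

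$$O\big(e^{-\sigma|k|-(h+\sigma)|l|}\big)\qquad\text{for some }\sigma>0. \tag{10}$$

In particular, $\log g\in W_{N,h}$ for all $N$.

**Proposition 3.3** *Let $N\ge1$, $h>0$ and $h'=h(1+\frac1{34N})$. For every $h$-regular $g$ there are $h'$-regular polynomials $g'$ with $\Pi(g'-g)=0$ and $\|g'-g\|_{N,0}$ arbitrarily small.*

Proof:
We introduce two further angles $\varphi,\psi$ and write $\langle\cdot\rangle$ for the mean over them. The plan is to write $g$ as the mean of a zero-free function, and then to let $\varphi,\psi$ oscillate rapidly with $\beta$.

For functions of $(\beta,\theta,\varphi,\psi)$ we use the submultiplicative norms

$$[U]_t=\sum|\hat U(k,l,p,q)|\exp\big(t|l|+\sqrt{|k|}+\sqrt{|l|}+\sqrt{|p|}+\sqrt{|q|}\big),\qquad t\ge0 .$$

Let $L$ be a large even integer. Constants will not depend on $L$. Put

$$\eta=e^{-hL},\qquad K=e^{(h'-h)L}=\eta^{-1/(34N)},\qquad \varepsilon=\eta K^4 .$$

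*Step 1: an oscillating factor.* Choose a nonzero real Gevrey bump $\chi(\varphi)$, supported in $(0,\pi)$, with Fourier coefficients $O(e^{-c|p|^{2/3}})$. Set

$$\zeta=\chi(\varphi)e^{i\psi}+\chi(-\varphi)e^{-i\psi},$$

and normalize $\chi$ so that $\langle|\zeta|^2\rangle=1$. Then $\zeta$ is even in $(\varphi,\psi)$ and $[\zeta]_0<\infty$. The two summands have disjoint supports, so $\langle\zeta^j\bar\zeta^{j'}\rangle=0$ for $j\ne j'$. Also $\langle|\zeta|^{2j}\rangle\ge1$ by Jensen's inequality. Let

$$E=\exp\big(\varepsilon\zeta e^{iL\theta}+\varepsilon\bar\zeta e^{-iL\theta}\big).$$

Expanding the exponential gives, for $j\ge0$,

$$\langle E\bar\zeta^j\rangle=b_je^{ijL\theta},\qquad b_j=\sum_{r\ge0}\frac{\varepsilon^{j+2r}\langle|\zeta|^{2(j+r)}\rangle}{r!\,(j+r)!}\ge\frac{\varepsilon^j}{j!},\qquad b_0=1+O(\varepsilon^2). \tag{11}$$

*Step 2: truncating the logarithm.* By (10), $m=\log g$ satisfies $[m]_h<\infty$. Let $m_L$ be its part with $|l|<2L$, and put $G=ge^{-m_L}-1$. With $u=e^{2L(t-h)}$ we have

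$$[G]_t\le Cue^{Cu}\qquad(t\ge0). \tag{12}$$

For $t\le h$ this follows from $G=e^{m-m_L}-1$ and $[m-m_L]_t\le Cu$. For $t\ge h$ it follows from $[m_L]_t\le Cu$ and $[g]_t\le Cu$, once $2L$ exceeds the degree of $g$.

Let $G_0$ be the part of $G$ with $|l|<2L$. The linear term $m-m_L$ does not contribute to it, so

$$[G_0]_0\le C\eta^4,\qquad [G_0]_{h'}\le C\eta^2K^2 . \tag{13}$$

For $j\ge1$, let $G_j$ be the part of $G$ with $2jL\le l<2(j+1)L$. Thus $G=G_0+2\operatorname{Re}\sum_{j\ge1}G_j$. Using (12) with $u=j$ gives

$$[G_j]_h\le j^{-j}[G]_t\le(C/j)^j .$$

The function $V_j=e^{-ijL\theta}G_j$ has frequencies $jL\le l<(j+2)L$ and satisfies $[V_j]_h\le(C\eta/j)^j$. Hence

$$[V_j]_0\le(C\eta^2/j)^j,\qquad [V_j]_{h'}\le(C\eta K^3/j)^j . \tag{14}$$

*Step 3: a zero-free function with mean $g$.* Define

$$Q=\frac{1+G_0}{b_0}+2\operatorname{Re}\sum_{j\ge1}\frac{V_j\bar\zeta^j}{b_j},\qquad U=e^{m_L}EQ .$$

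By (11) and (14), the $j$-th summand is bounded by $(C/K)^j$ in $[\cdot]_{h'}$ and by $(C\eta^2/\varepsilon)^j$ in $[\cdot]_0$. Together with (13), this gives

$$[Q-1]_{h'}\to0\quad(L\to\infty),\qquad [Q-1]_0\le C\varepsilon .$$

By (11), $\langle EQ\rangle=1+G$, and therefore $\langle U\rangle=g$.

For large $L$ we have $e^{\sqrt L}\le K$. The exponent of $E$ is then bounded by $C\eta K^5$ in $[\cdot]_0$ and by $CK^6$ in $[\cdot]_{h'}$. Moreover, $[e^{m_L}-g]_0\le C\eta^2$ and $[m_L]_{h'}\le CK^2$. We conclude that

$$[U-g]_0\le C\eta K^5,\qquad [U]_{h'}\le e^{CK^6},\qquad |U|\ge e^{-CK^6}. \tag{15}$$

The last estimate holds for real $\beta,\varphi,\psi$ and $|\operatorname{Im}\theta|\le h'$.

*Step 4: fast oscillation.* Take an even integer $n\in[K^{14},K^{14}+2]$. Let $U_n$ consist of the terms of $U$ with $|k|,|l|,|p|,|q|<n/3$. On the set just described,

$$|U-U_n|\le e^{CK^6-\sqrt{n/3}} .$$

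By (15), $U_n$ has no zeros there for large $L$. Put

$$g'(\cos\beta,\theta)=U_n(\beta,\theta,n\beta,n^2\beta).$$

The right side is real for real arguments, and even in $\beta$ because $\zeta$ is even. It is invariant under $(\beta,\theta)\mapsto(\beta+\pi,\theta+\pi)$ because $L$ and $n$ are even. So $g'$ is a polynomial in our sense.

The terms of $U_n$ with $(p,q)=(0,0)$ add up to $g$. Every other term satisfies $|k+pn+qn^2|>n/3>|l|$. Thus $\Pi(g'-g)=0$. Finally,

$$\|g'-g\|_{N,0}\le Cn^{2N}[U-g]_0\le C\eta K^{28N+5}\le C\eta^{1/34}\to0 .$$

In particular, $g'$ is positive for real $\theta$ when $L$ is large. □

Every positive polynomial is $h$-regular for some $h>0$. The ratio $h'/h$ is fixed, so finitely many applications reach the width $H$ of Proposition 3.2.

**Corollary 3.4** *For every positive polynomial $g$ and every $N\ge1$, there are $H$-regular polynomials $g_0$ with $\Pi(g_0-g)=0$ and $\|g_0-g\|_{N,0}$ arbitrarily small.*

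### 3.4 Construction of exact solutions

We call a positive function $g_*$ *admissible* if $\log g_*\in W_{N,H}$ for all $N$. The simplest example is $g_*=1$, the chord mean of the uniform disc.

**Theorem 3.5** *Let $g_*$ be admissible, let $\mu_0\in L^\infty(\Omega)$ vanish on $\mathbb D$, and let*

$$y=2\sqrt{1-s^2}\;e^{-D\mu_0}g_*\quad(|s|\le1),\qquad y=0\quad(|s|>1).$$

*For every positive $f_0\in C^\infty(\mathbb D)$, every $r\ge0$ and every $\varepsilon>0$, there are a positive $f\in C^\infty(\mathbb D)$ and a real $\nu\in C_c^\infty(\mathcal S)$ with*

$$\|f-f_0\|_{C^r(\mathbb D)}<\varepsilon,\qquad R(f,\mu_0+\nu)=y .$$

*The same holds with the equation $F(f,\nu)=y$ in place of $R(f,\mu_0+\nu)=y$. In both cases, $f$ and $\nu$ can be chosen independently of $\mu_0$.*

Proof:
We may assume that $f_0$ is a polynomial. Put $N=2r+1$. By Corollary 3.4, there is an $H$-regular $g_0$ with $\Pi(g_0-Mf_0)=0$ and $\|g_0-Mf_0\|_{N,0}$ as small as we wish. We now work in $W=W_{N,H}$, where both $g_0$ and $g_*$ are invertible. For the two equations we set, respectively,

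$$\mathcal G(m)=g_*e^m,\quad m_0=\log\frac{g_0}{g_*},\qquad\text{and}\qquad \mathcal G(m)=\frac{g_*}{1-m},\quad m_0=1-\frac{g_*}{g_0}.$$

By (3), it suffices in either case to solve

$$Mf=\mathcal G(D\nu). \tag{16}$$

The map $\mathcal G$ is continuously differentiable near $m_0$, and $\mathcal G(m_0)=g_0$. Its derivative at $m_0$ is multiplication by an invertible element $d$, namely $g_0$ or $g_0^2/g_*$. Choose a polynomial $p$ with $\|dp-1\|\le1/8$.

Let $k\le|l|$. The product $pe_{kl}$ is a combination of a bounded number of functions $e_{k'l'}$, with bounded coefficients and bounded differences $k'-k$ and $l'-l$. Applying Proposition 3.2 to each of them, we obtain $\nu_{kl}$ with

$$\|D\nu_{kl}-pe_{kl}\|\le\frac{\|e_{kl}\|}{8\|d\|},\qquad \|\nu_{kl}\|_{C^j}\le C_je^{H|l|}\le C_j\|e_{kl}\|\quad(j\ge0).$$

The constants $C_j$ are independent of $k,l$. Since the norm of $W$ is a weighted $\ell^1$ norm, the formula

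$$Sz=\operatorname{Re}\sum z_{kl}\nu_{kl}$$

defines a linear map $S:\Pi W\to C_c^\infty(\mathcal S)$. The operator $DS:\Pi W\to W$ is bounded, and

$$\|d\cdot DSz-z\|\le\tfrac14\|z\|. \tag{17}$$

For $\epsilon'>0$, choose a real $\nu_1\in C_c^\infty(\mathcal S)$ with $\|D\nu_1-m_0\|\le\epsilon'$. On $\Pi W$ consider

$$\mathcal T(z)=z-\Pi\big(\mathcal G(D\nu_1+DSz)-g_0\big).$$

By (17), there is a fixed ball about $0$ on which $\|\mathcal T'\|\le1/2$ for all small $\epsilon'$. Also $\|\mathcal T(0)\|\le C\epsilon'$. For small $\epsilon'$, the contraction principle gives a fixed point with $\|z\|\le2C\epsilon'$.

Put $\nu=\nu_1+Sz$ and $v=\mathcal G(D\nu)-Mf_0$. Then $\Pi v=0$, and $\|v\|_{N,0}$ is as small as we wish. Since $\nu$ and $g_*$ are smooth, $v$ is smooth in $(\beta,\theta)$, so all its norms $\|v\|_{N',0}$ are finite. By Proposition 3.1, $f=f_0+M^{-1}v$ is smooth and arbitrarily close to $f_0$ in $C^r$, hence positive. It solves (16). □

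**Remark 3.6**

1. Let $f_*\in C^\infty(\mathbb D)$ be positive and radial, and let $\mu_1\in C_c^\infty(\Omega)$ be radial. Then $R(f_*,\mu_1)/(2\sqrt{1-s^2})$ is positive, even in $s$, smooth in $\beta$ and independent of $\theta$. So the theorem applies to $y=R(f_*,\mu_0+\mu_1)$, where the true attenuation need not vanish on the disc.
2. By Corollary 3.4 and Proposition 3.1, $Mf_*$ is admissible for a dense set of positive polynomials $f_*$. Thus the data need not have any rotational symmetry.
3. Given finitely many images $f_0$, we may choose a smooth $\mu_0$ after the functions $\nu$, and so large on their supports that every $\mu_0+\nu$ is nonnegative. Hence any finite collection of positive smooth activities on $\mathbb D$ has, after arbitrarily small perturbations, one common sinogram with smooth *nonnegative* attenuations.

## 4 Examples with polynomial activities

In this section $\mu_0$ vanishes on $\mathbb D$, $f_*$ is a nonzero polynomial on $\mathbb D$, $x_*=(f_*,0)$ and $y=F(x_*)$. So the reference attenuation is exactly right.

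**Proposition 4.1** *There is a curve $x(t)=x_*+t(f_1,\nu_0)+O(t^2)$ in $X$, defined for small $|t|$, with $F(x(t))=y$, $\langle f_*,f_1\rangle>0$ and $B(f_1,\nu_0)\ne0$.*

Proof:
Let $g_*=Mf_*$. On the $\theta$-independent elements of $W_{1,0}$, the operator $Qm=\Pi(g_*m)$ has finite rank. By Proposition 3.2, the functions $D\nu$ with radial $\nu\in C_c^\infty(\mathcal S)$ are dense among these elements. Hence $QD$ maps a finite dimensional space $\mathcal N$ of such $\nu$ isomorphically onto the range of $Q$. After a small correction in $\mathcal N$, we also find a radial $\nu_0$ with $D\nu_0$ arbitrarily close to $1$ and $Q(D\nu_0-1)=0$.

By the implicit function theorem,

$$Q\big((1-tD\nu_0-Dz)^{-1}-1-t\big)=0$$

has a solution $z(t)=O(t^2)$ in $\mathcal N$. Put $\nu(t)=t\nu_0+z(t)$ and

$$f(t)=(1+t)f_*+M^{-1}\Big(g_*\big((1-D\nu(t))^{-1}-1-t\big)\Big).$$

Then $(1-D\nu(t))Mf(t)=g_*$, so $x(t)=(f(t),\nu(t))$ solves $F(x(t))=y$. The function $f_1=f_*+M^{-1}(g_*(D\nu_0-1))$ is close to $f_*$. Finally, $B(f_1,\nu_0)=-(D\nu_0)^2Af_*\ne0$. □

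**Theorem 4.2** *Under the assumptions of this section, the following hold.*

1. *Let $0<\gamma\|\omega\|<1$, $\bar x=x_*-F'(x_*)^*\omega$, $\alpha=\delta/\|\omega\|$ and $y^\delta=y+\alpha\omega$. Then $x_*$ is the unique global minimizer of $\Phi_\alpha$. For small $\alpha$, there is a segment of length at most $C\sqrt\alpha$ starting at $x_*$ on which $\Phi_\alpha$ is not convex. It contains a point from which every steepest descent step increases the distance to $x_*$. The constant $C$ is independent of $\omega$ and $\delta$.*
2. *Let $\bar x=0$. Then $x_*$ is not a solution of least norm. There is $c>0$ such that $\|f_\alpha^\delta-f_*\|\ge c$ whenever $\delta^2/\alpha$ is sufficiently small.*

Proof:
For $u=(u_1,u_2)\in X$ write $B(u)=B(u_1,u_2)$. In the first case,

$$\Phi_\alpha(x_*+u)-\Phi_\alpha(x_*)=\|F(x_*+u)-y\|^2+\alpha\big(\|u\|^2-2\langle\omega,B(u)\rangle\big).$$

Since $2|\langle\omega,B(u)\rangle|\le\gamma\|\omega\|\|u\|^2$, the point $x_*$ is the unique global minimizer. It is therefore also the solution closest to $\bar x$.

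Take $u=x(t)-x_*$ and $\phi(\xi)=\Phi_\alpha(x_*+\xi u)$. Both ends of this segment solve $F(x)=y$, so $F(x_*+\xi u)-y=(\xi^2-\xi)B(u)$. It follows that

$$\phi''(\tfrac12)\le-\|B(u)\|^2+4\alpha\|u\|^2,\qquad \phi'(\tfrac34)\le-\tfrac3{16}\|B(u)\|^2+3\alpha\|u\|^2 .$$

By Proposition 4.1, $\|u\|\le C|t|$ and $\|B(u)\|\ge ct^2$. Both right sides are therefore negative for $t=C'\sqrt\alpha$ with a large constant $C'$. The first inequality excludes convexity. The second shows that the negative gradient at $x_*+\frac34u$ has positive inner product with $u$, so every step along it increases the distance to $x_*$.

In the second case, fix a small $t<0$. Then $\|x(t)\|<\|f_*\|$, because $\langle f_*,f_1\rangle>0$. Comparing $x_\alpha^\delta$ with $x(t)$ in (1) gives

$$\|f_\alpha^\delta\|^2\le\|x(t)\|^2+\delta^2/\alpha ,$$

which proves the claim. □

For small $\omega$, Theorem 2.2 of [11] guarantees a radius of convexity of order $\sqrt{\delta/\|\omega\|}$. The first assertion shows that its dependence on both $\delta$ and $\|\omega\|$ is optimal for the SPECT operator itself. The second confirms, for the present phantoms, Ramlau's suspicion that the true pair is not the solution of least norm.

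All our constructions use the freedom to change the attenuation on a ring around the activity. We have not treated reconstructions that impose a pointwise bound on the attenuation or exclude such a ring by a support constraint.

## References

[1] S. Bürger and B. Hofmann. About a deficit in low-order convergence rates on the example of autoconvolution. *Appl. Anal.*, 94:477–493, 2015.

[2] A. M. Cormack. Representation of a function by its line integrals, with some radiological applications II. *J. Appl. Phys.*, 35:2908–2913, 1964.

[3] M. Defrise, A. Rezaei, and J. Nuyts. Time-of-flight PET data determine the attenuation sinogram up to a constant. *Phys. Med. Biol.*, 57:885–899, 2012.

[4] H. W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems*, 5:523–540, 1989.

[5] D. Gourion and D. Noll. The inverse problem of emission tomography. *Inverse Problems*, 18:1435–1460, 2002.

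[6] S. Holman and P. Richardson. Emission tomography with a multi-bang assumption on attenuation. arXiv:2001.04190, 2020.

[7] S. Holman and P. Richardson. Simultaneous recovery of attenuation and source density in SPECT. arXiv:2206.10208, 2022.

[8] M. Yu. Kokurin. On the convexity of the Tikhonov functional and iteratively regularized methods for solving irregular nonlinear operator equations. *Zh. Vychisl. Mat. Mat. Fiz.*, 50(4):651–664, 2010.

[9] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

[10] D. M. Oberlin and E. M. Stein. Mapping properties of the Radon transform. *Indiana Univ. Math. J.*, 31:641–650, 1982.

[11] R. Ramlau. A steepest descent algorithm for the global minimization of Tikhonov–Phillips functional. Berichte aus der Technomathematik, Report 00–19, Universität Bremen, 2000.

[12] R. Ramlau. TIGRA – an iterative algorithm for regularizing nonlinear ill-posed problems. *Inverse Problems*, 19:433–465, 2003.

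[13] R. Ramlau, R. Clackdoyle, F. Noo, and G. Bal. Accurate attenuation correction in SPECT imaging using optimization of bilinear functions and assuming an unknown spatially-varying attenuation distribution. *Z. Angew. Math. Mech.*, 80:613–621, 2000.

[14] D. C. Solmon. The identification problem for the exponential Radon transform. *Math. Methods Appl. Sci.*, 18:687–695, 1995.

[15] P. Stefanov. The identification problem for the attenuated X-ray transform. *Amer. J. Math.*, 136:1215–1247, 2014. arXiv:1105.1489.

[16] W. Wang, S. W. Anzengruber, R. Ramlau, and B. Han. A global minimization algorithm for Tikhonov functionals with sparsity constraints. arXiv:1401.0435, 2014.
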